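# A Pythagorean Law for Turn-Level and Token-Level Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM agents are trained on surrogates whose importance ratios cover either complete turns or single tokens. Consider rewards in $[0,1]$, $T+1$ turns of $L$ tokens, and a KL cap of $\Delta/L$ per token. Ren et al. bound the error of the turn surrogate by $T(T+1)\Delta$ and the gap between the two surrogates by $(T+1)(L-1)\Delta$. We show that the optimal values are $\sqrt{T(T+1)/2}\,\Delta$ and $\sqrt{(T+1)(1-1/L)/2}\,\Delta$, up to factors that tend to one as the total KL budget shrinks, uniformly in $T$ and $L$. These two costs add in squares, so the token penalty asymptotically exceeds the turn penalty by a factor of at most $\sqrt{1+1/T}$. We also determine the order of the gap at every horizon when $\Delta\le1/4$.

## 1 Introduction

A policy improvement bound subtracts a penalty from a surrogate gain. Ren et al. [1] use such bounds to compare importance correction over complete turns with correction over single tokens. For rewards in $[0,1]$ and a token KL cap $\delta=\Delta/L$, their Theorems 1 and 2 give

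$$
\mathcal J(\pi')-\mathcal J(\pi)\ge \mathcal S_M-T(T+1)\Delta,
\qquad
|\mathcal S_M-\mathcal S_T|\le (T+1)(L-1)\Delta. \tag{1}
$$

Here $\mathcal S_M$ is the turn surrogate and $\mathcal S_T$ is the token surrogate. For long turns the second term dominates, which suggests that token ratios are much more costly. Deciding whether they are requires the optimal penalties.

**Counting pairs of tokens.** The two surrogates treat a pair of tokens differently when both lie in the same turn. The turn surrogate and the true improvement treat a pair differently when its tokens lie in different turns. We prove that these pairs determine the worst case. If token $j$ has KL budget $\delta_j$, the largest discrepancy between two objectives is asymptotically $(\sum\delta_i\delta_j)^{1/2}$, with the sum taken over the pairs on which they differ.

**Matching upper and lower bounds.** We expand each objective around the mixture policy $\frac13\pi+\frac23\pi'$. A discrepancy then becomes a multilinear polynomial in martingale differences whose variances are controlled by KL, with no bound on the importance ratios. Cauchy–Schwarz gives the upper bound. For the lower bound, we construct policies under which this polynomial has nearly constant absolute value, so that Cauchy–Schwarz is nearly an equality.

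The paper establishes three results.

- The coefficient $T(T+1)$ in the turn-level bound improves to $\sqrt{T(T+1)/2}$ at leading order. This constant is optimal for every $T$ (Theorem 1).
- The same sharp formula holds for arbitrary token budgets and arbitrary patterns of importance correction (Theorem 2). It yields a Pythagorean relation between the turn and token penalties.
- At every horizon, the worst-case gap between the surrogates has order $\sqrt{T+1}\,\Delta+(T+1)\Delta^{3/2}$, provided $L\ge2$ and $\Delta\le1/4$ (Theorem 3).

## 2 Related Work

### 2.1 Improvement bounds for long horizons

Surrogate-minus-penalty guarantees originate in conservative policy iteration and trust-region methods [2, 3, 4]. For $N$ decisions with KL cap $\delta$, Li et al. [5] reduce the classical penalty $N(N-1)\delta$ to $\frac43N^{3/2}\delta$. They also prove the bound $2N\sqrt{\delta D_{\rm seq}}$, where $D_{\rm seq}$ is the trajectory KL. Other bounds use cumulative total variation [6], position-dependent thresholds [7], expected drift [8], or windows of ratios [9]. To our knowledge, none of these identifies the optimal constant under KL caps or the order of the gap between the two scales.

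Logarithmic minorization of the return [10] leads to an elementary penalty that is linear in KL. We record it in Eq. (4) as a further baseline and claim no novelty for it.

### 2.2 Expansions and martingale constructions

Tang et al. [11] expand returns in importance ratios around the old policy. The mixture we expand around comes from the classical proof of Pinsker's inequality (see [12]), and the integral formula for KL that we use appears in [13]. Our extremal policies solve discrete structure equations in the sense of Émery [14, 15]. For linear polynomials, the construction is a discrete analogue of martingales with prescribed absolute value [16]. We extend this idea to all multilinear polynomials while keeping the increments small enough to define policies.

## 3 Surrogates at Two Scales

### 3.1 Turns, Tokens, and KL Budgets

We work in the setting of [1]. An episode has $n=T+1$ assistant turns, separated by environment observations. It ends with a reward $R\in[0,1]$, and $\mathcal J(\pi)=\mathbb E_\pi R$. The vocabulary is finite. The old policy $\pi$ and the candidate $\pi'$ have common support and share the prompt distribution and the environment.

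Pad each turn to $L$ positions with deterministic tokens, and number the positions $j=1,\dots,N$, where $N=nL$. Let $B_t$ be the set of positions in turn $t$. Write $y_j$ for token $j$ and $c_j$ for the full history before it. Write $a_t$ for the output of turn $t$ and $h_t$ for the history before it. The ratios and exact advantages are

$$
r_j=\frac{\pi'(y_j\mid c_j)}{\pi(y_j\mid c_j)},\qquad
A^{\rm tok}_j=\mathbb E_\pi[R\mid c_j,y_j]-\mathbb E_\pi[R\mid c_j],
$$

$$
\rho_t=\prod_{j\in B_t}r_j,\qquad
A_t=\mathbb E_\pi[R\mid h_t,a_t]-\mathbb E_\pi[R\mid h_t].
$$

The two surrogates are

$$
\mathcal S_M=\mathbb E_\pi\sum_{t=0}^T(\rho_t-1)A_t,
\qquad
\mathcal S_T=\mathbb E_\pi\sum_{j=1}^N(r_j-1)A_j^{\rm tok}.
$$

An *instance* consists of a task, a reward, and the two policies. It is *admissible* for budgets $\delta_j\ge0$ if

$$
D_{\rm KL}\bigl(\pi(\cdot\mid c_j)\,\Vert\,\pi'(\cdot\mid c_j)\bigr)\le\delta_j
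\quad\text{for all } j \text{ and } c_j. \tag{2}
$$

Set $\Delta_t=\sum_{j\in B_t}\delta_j$ and $K=\sum_j\delta_j$, and assume $K>0$. *Uniform budgets* means $\delta_j=\delta$, so that $\Delta_t=\Delta=L\delta$ and $K=n\Delta$.

Taking suprema over admissible instances, define

$$
P_M=\sup|\mathcal J(\pi')-\mathcal J(\pi)-\mathcal S_M|,\qquad
P_T=\sup|\mathcal J(\pi')-\mathcal J(\pi)-\mathcal S_T|,\qquad
G=\sup|\mathcal S_M-\mathcal S_T|.
$$

Replacing $R$ by $1-R$ reverses all signs. Thus $P_M$ and $P_T$ are also the smallest valid one-sided penalties.

### 3.2 Patterns of Importance Correction

A *pattern* $\mathcal C$ is a set of pairs $(i,j)$ with $1\le i<j\le N$. It specifies which earlier ratios multiply the term for token $j$:

$$
\mathcal S_{\mathcal C}=\mathbb E_\pi\sum_j w_j(r_j-1)A_j^{\rm tok},
\qquad w_j=\prod_{i:(i,j)\in\mathcal C}r_i .
$$

The empty pattern gives $\mathcal S_T$. Let $\mathcal C_M$ consist of the pairs within a common turn, and let $\mathcal C_*$ consist of all pairs.

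**Lemma 1 (Reward form).** *For every pattern,*

$$
\mathcal S_{\mathcal C}=\mathbb E_\pi\Bigl[R\sum_jw_j(r_j-1)\Bigr]. \tag{3}
$$

*Moreover, $\mathcal S_{\mathcal C_M}=\mathcal S_M$ and $\mathcal S_{\mathcal C_*}=\mathcal J(\pi')-\mathcal J(\pi)$. Any two of $\mathcal S_T,\mathcal S_M,\mathcal S_{\mathcal C_*}$ differ by at most the trajectory KL. In particular,*

$$
P_M,\ P_T,\ G\le K. \tag{4}
$$

See Appendix A.1 for the proof.

## 4 Optimal Penalties for Turns and Tokens

The theorems of [1] are first stated in total variation and then converted to Eq. (1). In total variation alone, their leading constants cannot be improved (Appendix A.7). Under the KL constraints used in [1] to compare the scales, both the orders and the constants can be improved.

### 4.1 The Turn-Level Penalty

**Theorem 1 (Sharp improvement bound at the turn scale).** *Suppose the KL divergence from $\pi(\cdot\mid h_t)$ to $\pi'(\cdot\mid h_t)$, as laws of complete outputs, is at most $\Delta_t$ for every $t$ and $h_t$. By the chain rule, Eq. (2) implies this. Then*

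$$
|\mathcal J(\pi')-\mathcal J(\pi)-\mathcal S_M|
\le\frac12\sqrt{\prod_{t=0}^T(1+2\Delta_t)-1-2K}
\le e^{K}\sqrt{\sum_{s<t}\Delta_s\Delta_t}. \tag{5}
$$

*If $K\le1/4$, some instance satisfying Eq. (2), with binary tokens and binary reward, has*

$$
\mathcal J(\pi')-\mathcal J(\pi)\le\mathcal S_M-e^{-\sqrt K}\sqrt{\sum_{s<t}\Delta_s\Delta_t}.
$$

For uniform budgets, the guarantee reads

$$
\boxed{\ \mathcal J(\pi')-\mathcal J(\pi)\ge\mathcal S_M-e^{K}\sqrt{T(T+1)/2}\;\Delta\ }
$$

The middle expression in Eq. (5) is at most $\frac12\sqrt{e^{2K}-1-2K}$. It is therefore below the linear baseline (4) whenever $K\le0.89$. Treating each token as a turn gives Eq. (5) for $\mathcal S_T$, with the $\delta_j$ in place of the $\Delta_t$.

### 4.2 The Distance Between Two Surrogates

For patterns $\mathcal C$ and $\mathcal D$ with symmetric difference $\mathcal C\triangle\mathcal D$, set

$$
d(\mathcal C,\mathcal D)=\Bigl(\sum_{(i,j)\in\mathcal C\triangle\mathcal D}\delta_i\delta_j\Bigr)^{1/2}.
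$$

**Theorem 2 (Worst-case discrepancy).** *For all patterns and all budgets, every admissible instance satisfies*

$$
|\mathcal S_{\mathcal C}-\mathcal S_{\mathcal D}|\le e^{K}d(\mathcal C,\mathcal D).
$$

*If $K\le1/4$, some admissible instance with one prompt, binary tokens, and binary reward satisfies*

$$
\mathcal S_{\mathcal C}-\mathcal S_{\mathcal D}\ge e^{-\sqrt K}d(\mathcal C,\mathcal D).
$$

Appendices A.2–A.4 prove Theorems 1 and 2.

Each pair of tokens lies either within one turn or across two turns. Hence $d(\mathcal C_*,\varnothing)^2=d(\mathcal C_*,\mathcal C_M)^2+d(\mathcal C_M,\varnothing)^2$, and Theorem 2 gives the following.

**Corollary 1 (Pythagorean law).** *For $K\le1/4$,*

$$
P_T^2=\bigl(1+O(\sqrt K)\bigr)\,(P_M^2+G^2),
$$

*with an absolute implied constant. For uniform budgets, up to factors in $[e^{-\sqrt K},e^K]$,*

$$
P_M\simeq\sqrt{\tbinom n2}\;L\delta,\qquad
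G\simeq\sqrt{n\tbinom L2}\;\delta,\qquad
P_T\simeq\sqrt{\tbinom{nL}2}\;\delta .
$$

*In particular, for $T\ge1$,*

$$
\lim_{\delta\to0}\frac{P_T}{P_M}=\sqrt{1+\frac{L-1}{TL}}.
$$

The table evaluates the bounds for 20 turns of 500 tokens with $\delta=10^{-5}$, so that $K=0.1$. The row for [5] applies its $\frac43N^{3/2}\delta$ bound across turns and within each turn, then adds the results.

| Bound | $P_M$ | $G$ | $P_T$ |
|---|---|---|---|
| Ren et al. [1] | 1.9 | 49.9 | 51.8 |
| Li et al. [5] | 0.60 | 2.98 | 3.58 |
| Linear baseline (4) | 0.1 | 0.1 | 0.1 |
| **Upper bounds, Theorems 1–2** | **0.0711** | **0.0175** | **0.0732** |
| Lower bounds, Theorem 2 | 0.0502 | 0.0115 | 0.0515 |

These penalties are also asymptotically the smallest surrogate gains that certify improvement.

**Proposition 1 (Necessity of the threshold).** *For every pattern $\mathcal C$, some admissible instance has*

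$$
\mathcal J(\pi')=\mathcal J(\pi)
\qquad\text{and}\qquad
\mathcal S_{\mathcal C}\ge(1-4\sqrt K)\,d(\mathcal C,\mathcal C_*).
$$

The proof is in Appendix A.4.

### 4.3 The Cost of Token Ratios at Every Horizon

When the number of turns grows at a fixed $\Delta$, the total budget is no longer small. Tokens that are rare under the old policy then contribute a second term to the gap.

**Theorem 3 (Order of the gap).** *Take uniform budgets with $L\ge2$ and $\Delta\le1/4$. For every $n\ge1$,*

$$
\tfrac1{45}\,\Delta\sqrt{n(1+n\Delta)}\ \le\ G\ \le\ 2.1\,\Delta\sqrt{n(1+n\Delta)}. \tag{6}
$$

*For $n\ge2$, we also have $|P_T/P_M-1|\le36\sqrt{1/n+\Delta}$.*

Appendix A.5 gives the proof. Thus $P_T/P_M\to1$ whenever $n\to\infty$ and $\Delta\to0$, whatever happens to $n\Delta$.

Appendix A.6 treats estimated advantages. For bounded $K$ and matched trace decay, it removes the factor $\sqrt L$ that separates the token and turn critic-error penalties in [1].

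> **Takeaway.** Under common token KL caps, within-turn and cross-turn errors add in squares at small budgets. With many turns and a small KL budget per turn, the two surrogates have nearly the same optimal penalty, however long the turns are.

## 5 Conclusion

At small total KL, the worst-case discrepancy between two patterns of importance correction is a Euclidean distance on pairs of tokens. This fixes the leading constants in both KL bounds of [1] and shows how the two errors combine.

Like the analysis in [1], ours concerns unclipped population surrogates and KL caps that hold at every history. The constants are exact only in the limit $K\to0$. The results leave room for the empirical gains reported for turn-level weighting, but they show that worst-case distribution shift separates the two scales far less than Eq. (1) suggests.

## Appendix A: Proofs of the Upper and Lower Bounds

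### A.1 The Reward Form

*Proof of Lemma 1.* Every product of distinct token ratios has mean one under $\pi$, so all terms are integrable. The variable $w_j(r_j-1)$ is determined by $(c_j,y_j)$ and has mean zero given $c_j$. Therefore

$$
\mathbb E_\pi[w_j(r_j-1)A_j^{\rm tok}]=\mathbb E_\pi[w_j(r_j-1)R],
$$

which gives Eq. (3). The same argument gives $\mathcal S_M=\mathbb E_\pi[R\sum_t(\rho_t-1)]$.

The sum in Eq. (3) telescopes to $\sum_t(\rho_t-1)$ for $\mathcal C_M$, and to $W-1$ for $\mathcal C_*$, where $W=\prod_jr_j$ is the trajectory likelihood ratio. This identifies both surrogates.

Now let $\kappa(x)=x-1-\log x\ge0$. After subtracting $\mathbb E_\pi[R\log W]$, the objectives $\mathcal S_T,\mathcal S_M,\mathcal S_{\mathcal C_*}$ become

$$
\mathbb E_\pi\Bigl[R\sum_j\kappa(r_j)\Bigr],\qquad
\mathbb E_\pi\Bigl[R\sum_t\kappa(\rho_t)\Bigr],\qquad
\mathbb E_\pi[R\,\kappa(W)].
$$

Each factor multiplying $R$ is nonnegative and has mean $D_{\rm seq}=-\mathbb E_\pi\log W\le K$. All three numbers therefore lie in $[0,D_{\rm seq}]$. ∎

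### A.2 Expansion Around the Mixture Policy

At each history, set $\mu=\frac13\pi+\frac23\pi'$, and define

$$
z_j=\frac{\pi'(y_j\mid c_j)-\pi(y_j\mid c_j)}{\mu(y_j\mid c_j)}\in(-3,\tfrac32).
$$

Then $\mathbb E_\mu[z_j\mid c_j]=0$, and at token $j$,

$$
\pi/\mu=1-\tfrac23z_j,\qquad \pi'/\mu=1+\tfrac13z_j. \tag{7}
$$

The trajectory law of $\pi$ has density $\prod_j(1-\frac23z_j)$ with respect to that of $\mu$. Also, $(r_j-1)(1-\frac23z_j)=z_j$. Changing measure in Eq. (3) gives

$$
\mathcal S_{\mathcal C}=\mathbb E_\mu[R\,\Phi_{\mathcal C}(z)],\qquad
\Phi_{\mathcal C}(x)=\sum_jx_j\prod_{i:(i,j)\in\mathcal C}\bigl(1+\tfrac13x_i\bigr)\prod_{i\ne j:(i,j)\notin\mathcal C}\bigl(1-\tfrac23x_i\bigr). \tag{8}
$$

The last product includes all $i>j$. For the full pattern, telescoping gives

$$
\Phi_*(x):=\Phi_{\mathcal C_*}(x)=\prod_j(1+\tfrac13x_j)-\prod_j(1-\tfrac23x_j).
$$

**Lemma 2 (KL in mixture coordinates).** *At each history $c_j$,*

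$$
D_{\rm KL}(\pi\Vert\pi')\ge\tfrac12\mathbb E_\mu[z_j^2\mid c_j].
$$

*If $|z_j|<3/2$ for all tokens at that history, then also*

$$
D_{\rm KL}(\pi\Vert\pi')\le\tfrac12\mathbb E_\mu[z_j^2+z_j^4/6\mid c_j].
$$

*Proof.* We suppress the conditioning and the index. Apply the identity $\xi-\log(1+\xi)=\int_0^1\frac{u\xi^2}{1+u\xi}\,du$ with $\xi=r-1$, and average under $\pi$. By Eq. (7),

$$
D_{\rm KL}(\pi\Vert\pi')=\frac12\,\mathbb E_\mu\int_0^1\frac{2u\,z^2}{1+(u-\frac23)z}\,du .
$$

Use $\frac1{1+y}=1-y+\frac{y^2}{1+y}$ and $\int_0^12u(u-\frac23)\,du=0$. This yields

$$
D_{\rm KL}(\pi\Vert\pi')=\tfrac12\mathbb E_\mu[z^2+z^4\phi(z)],\qquad
\phi(z)=\int_0^1\frac{2u(u-\frac23)^2}{1+(u-\frac23)z}\,du\ge0 .
$$

The first claim follows.

The function $\phi$ is convex on $[-\frac32,\frac32]$. At the right endpoint, $\phi(\frac32)=\frac43\int_0^1(u-\frac23)^2du=\frac4{27}$. At the left endpoint the denominator is at least $\frac12$ and the numerator integrates to $\frac1{18}$, so $\phi(-\frac32)\le\frac19$. Hence $\phi\le\frac16$ on this interval. ∎

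For a multilinear polynomial $F(x)=\sum_U\widehat F(U)\prod_{j\in U}x_j$ and weights $v_j\ge0$, define

$$
\|F\|_v^2=\sum_U\widehat F(U)^2\prod_{j\in U}v_j .
$$

Write $\langle\cdot,\cdot\rangle_v$ for the associated bilinear form, and $\|F\|_{2\delta}$ for the case $v_j=2\delta_j$.

**Lemma 3 (Second-moment bound).** *Every admissible instance satisfies $\mathbb E_\mu F(z)^2\le\|F\|_{2\delta}^2$. If $F(0)=0$, then*

$$
|\mathbb E_\mu[RF(z)]|\le\tfrac12\mathbb E_\mu|F(z)|\le\tfrac12\|F\|_{2\delta}, \tag{9}
$$

*and the reward $R=\mathbf 1\{F(z)>0\}$ gives $\mathbb E_\mu[RF(z)]=\frac12\mathbb E_\mu|F(z)|$.*

*Proof.* Let $F_j$ be the polynomial in $x_{j+1},\dots,x_N$ obtained by substituting $z_1,\dots,z_j$ into $F$. Put $Z_j=\|F_j\|_v^2$, so that $Z_0=\|F\|_v^2$ and $Z_N=F(z)^2$.

Write $F_{j-1}=f+x_jg$, where $f$ and $g$ are polynomials in the later variables with coefficients determined by $c_j$. Then

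$$
Z_{j-1}=\|f\|_v^2+v_j\|g\|_v^2,\qquad
Z_j-Z_{j-1}=2z_j\langle f,g\rangle_v+(z_j^2-v_j)\|g\|_v^2. \tag{10}
$$

For $v_j=2\delta_j$, Lemma 2 shows that the increment has nonpositive mean given $c_j$. Thus $\mathbb E_\mu Z_N\le Z_0$.

Every nonconstant monomial in $z$ has mean zero, by conditioning on the history before its last factor. If $F(0)=0$, we may therefore replace $R$ by $R-\frac12$. The remaining claims follow. ∎

### A.3 Policies That Flatten a Polynomial

**Lemma 4 (Near equality).** *Let $K\le1/4$, $\gamma=e^{-\sqrt K/2}$, and $v_j=2\gamma\delta_j$. For every multilinear $F$, there are admissible policies on binary tokens, with one prompt and constant observations, such that*

$$
\mathbb E_\mu|F(z)|\ge\gamma\|F\|_v .
$$

*Keeping $\mu$ and replacing $z$ by $-z$ in Eq. (7) also gives admissible policies.*

*Proof.* We construct $\mu$ and $z$ recursively and then define $\pi,\pi'$ by Eq. (7). Let $\beta=(2\sqrt K)^{1/2}\le1$. Given the first $j-1$ tokens, form $f$ and $g$ as in Eq. (10), and set

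$$
s_j=\operatorname{clip}\bigl(-2\langle f,g\rangle_v/\|g\|_v^2,\,-\beta,\,\beta\bigr),
$$

with $s_j=0$ if $\|g\|_v=0$. Token $j$ selects $z_j$ from the two roots of

$$
z_j^2=v_j+s_jz_j. \tag{11}
$$

If $v_j>0$, the roots have opposite signs, and we choose their probabilities under $\mu$ to give mean zero. If $v_j=0$, we use a fair token and set $z_j=0$. In both cases Eq. (11) gives

$$
\mathbb E_\mu[z_j^2\mid c_j]=v_j,\qquad
\mathbb E_\mu[z_j^4\mid c_j]=v_j^2+s_j^2v_j .
$$

*Admissibility.* Since $v_j\le\frac12$ and $|s_j|\le1$, we have $|z_j|\le(1+\sqrt3)/2<\frac32$. Equation (7) therefore defines positive probability distributions whose mixture $\frac13\pi+\frac23\pi'$ is $\mu$. By Lemma 2 and $2K\le\sqrt K$, their KL divergence is at most

$$
\frac{v_j}2\Bigl(1+\frac{v_j+\beta^2}6\Bigr)
\le\gamma\delta_j\Bigl(1+\frac{\sqrt K}2\Bigr)\le\delta_j .
$$

This argument is unchanged when $z$ is replaced by $-z$.

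*Flatness.* Substituting Eq. (11) into Eq. (10) gives

$$
Z_j-Z_{j-1}=\bigl(2\langle f,g\rangle_v+s_j\|g\|_v^2\bigr)z_j .
$$

So $Z_j$ is a martingale, and $\mathbb E_\mu F(z)^2=Z_0$. The bracket vanishes unless clipping is active. When clipping is active, its absolute value is

$$
2|\langle f,g\rangle_v|-\beta\|g\|_v^2
\le2\|f\|_v\|g\|_v-\beta\|g\|_v^2
\le\frac{\|f\|_v^2}\beta\le\frac{Z_{j-1}}\beta .
$$

It follows that $\mathbb E_\mu[Z_j^2\mid c_j]\le(1+v_j/\beta^2)Z_{j-1}^2$. Since $\sum_jv_j/\beta^2\le\sqrt K$, we obtain

$$
\mathbb E_\mu F(z)^4=\mathbb E_\mu Z_N^2\le e^{\sqrt K}Z_0^2 .
$$

The claim is trivial if $Z_0=0$. Otherwise, Hölder's inequality gives

$$
\mathbb E_\mu|F(z)|\ge\frac{(\mathbb E_\mu F(z)^2)^{3/2}}{(\mathbb E_\mu F(z)^4)^{1/2}}\ge\gamma\sqrt{Z_0}.\qquad∎
$$

We will use one special case twice. The linear coefficients of $\Phi_*$ all equal one, so $\|\Phi_*\|_v^2\ge2\gamma K$. For $K\le1/4$, Lemma 4 therefore gives admissible policies whose trajectory laws $\nu,\nu'$ satisfy

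$$
D_{\rm TV}(\nu,\nu')=\tfrac12\mathbb E_\mu|\Phi_*(z)|\ge e^{-\sqrt K}\sqrt{K/2}. \tag{12}
$$

### A.4 The Sharp Constants

*Proof of Theorem 2.* Put $F=\Phi_{\mathcal C}-\Phi_{\mathcal D}$ and $d=d(\mathcal C,\mathcal D)$. For a set $U$ of size $k\ge1$, Eq. (8) gives

$$
\widehat\Phi_{\mathcal C}(U)=\bigl(-\tfrac23\bigr)^{k-1}\sum_{j\in U}\bigl(-\tfrac12\bigr)^{\#\{i\in U:\,(i,j)\in\mathcal C\}}. \tag{13}
$$

Thus $F$ has no constant or linear terms. Its quadratic coefficients are $\pm1$ on $\mathcal C\triangle\mathcal D$ and zero elsewhere.

Let $k\ge2$, and let $p(U)$ count the pairs of $\mathcal C\triangle\mathcal D$ inside $U$. The $j$th summand in Eq. (13) can differ between $\mathcal C$ and $\mathcal D$ only if $j$ is the larger element of such a pair. There are at most $\min\{k-1,p(U)\}$ such indices, and each summand changes by at most $\frac32$. Consequently,

$$
\widehat F(U)^2\le\bigl(\tfrac49\bigr)^{k-2}(k-1)\,p(U)\le p(U), \tag{14}
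$$

where the last step uses $k-1\le2^{k-2}$. Summing over $U$ gives

$$
\|F\|_{2\delta}^2\le\sum_{(i,j)\in\mathcal C\triangle\mathcal D}4\delta_i\delta_j\prod_{l\ne i,j}(1+2\delta_l)\le4e^{2K}d^2 .
$$

Equations (8) and (9) now give the upper bound.

For the lower bound, apply Lemma 4 to $F$ and take $R=\mathbf 1\{F(z)>0\}$. The quadratic terms alone give $\|F\|_v\ge2\gamma d$. Hence

$$
\mathcal S_{\mathcal C}-\mathcal S_{\mathcal D}=\tfrac12\mathbb E_\mu|F(z)|\ge\gamma^2d=e^{-\sqrt K}d.\qquad∎
$$

*Proof of Theorem 1.* For the upper bound, regard each complete output as a single token of a larger finite vocabulary. There are then $n$ positions with budgets $\Delta_t$, and $\mathcal S_M$ corresponds to the empty pattern.

The polynomial $F=\Phi_*-\Phi_\varnothing$ has no terms of degree below two. Each of its coefficients of degree $k\ge2$ equals

$$
b_k=3^{-k}-\bigl(-\tfrac23\bigr)^k-k\bigl(-\tfrac23\bigr)^{k-1}
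=3^{-k}+\bigl(\tfrac{3k}2-1\bigr)\bigl(-\tfrac23\bigr)^k .
$$

We have $b_2=1$ and $b_3=-1$. The majorant $3^{-k}+(\frac{3k}2-1)(\frac23)^k$ equals one at $k=4$ and decreases afterwards. So $|b_k|\le1$ for all $k\ge2$. With $v_t=2\Delta_t$,

$$
\|F\|_v^2\le\sum_{|U|\ge2}\prod_{t\in U}2\Delta_t
=\prod_t(1+2\Delta_t)-1-2K
\le4e^{2K}\sum_{s<t}\Delta_s\Delta_t .
$$

The last step counts each $U$ once for every pair it contains. Equation (9) now proves Eq. (5).

For the lower bound, apply Theorem 2 to the original tokens with $\mathcal C=\mathcal C_M$ and $\mathcal D=\mathcal C_*$. Here $d^2=\sum_{s<t}\Delta_s\Delta_t$. ∎

*Proof of Proposition 1.* If $K\ge1/16$, take $\pi'=\pi$. Otherwise, let $F=\Phi_{\mathcal C}-\Phi_*$ and $d=d(\mathcal C,\mathcal C_*)$.

Start with two equally likely prompts. On the first, use the lower-bound instance of Theorem 2. On the second, keep $\mu$ and the reward of each token sequence, but replace $z$ by $-z$. Averaging over the two prompts cancels the odd-degree terms in Eq. (8).

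Let $u$ be the resulting change in return. By Eq. (14), the odd-degree part of $F$ satisfies

$$
\|F_{\rm odd}\|_{2\delta}^2\le4d^2\sinh(2K)\le9Kd^2 .
$$

Equation (9) then gives

$$
\mathcal S_{\mathcal C}-u\ge\bigl(e^{-\sqrt K}-\tfrac32\sqrt K\bigr)d\ge\bigl(1-\tfrac52\sqrt K\bigr)d .
$$

The even-degree coefficients of $\Phi_*$ have absolute value at most $\frac13$, and its constant term is zero. So Eq. (9) also gives $|u|\le\frac16\sqrt{\cosh(2K)-1}\le K/4$.

By Eq. (12), some admissible instance has a return change $u'$ with $|u'|\ge\sqrt K/2$. Complementing its reward if necessary, we may assume $uu'\le0$. Add this instance as a third prompt with probability

$$
w=\frac{|u|}{|u|+|u'|}\le\frac{\sqrt K}2 .
$$

The overall return change is now zero. By Theorem 2, the surrogate error on the third prompt is at most $e^Kd\le2d$. Thus the overall surrogate is at least

$$
\bigl[(1-w)(1-\tfrac52\sqrt K)-2w\bigr]d\ge(1-4\sqrt K)d.\qquad∎
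$$

### A.5 Arbitrary Horizons

*Proof of Theorem 3.* By Lemma 1,

$$
\mathcal S_M-\mathcal S_T=\sum_t\mathbb E_\pi\Bigl[R\Bigl(\rho_t-1-\sum_{j\in B_t}(r_j-1)\Bigr)\Bigr]. \tag{15}
$$

*Upper bound.* Let $m=\lfloor1/(2\Delta)\rfloor\ge1/(3\Delta)$. Split the turns into $k=\lceil n/m\rceil\le1+3n\Delta$ groups of sizes $m_1,\dots,m_k\le m$.

For each group, consider the candidate that follows $\pi'$ on that group and $\pi$ elsewhere. Its surrogate gap is exactly that group's part of Eq. (15), and its total budget is at most $\frac12$. Theorem 2 and Cauchy–Schwarz give

$$
G\le\sum_{l=1}^ke^{1/2}\sqrt{m_l/2}\,\Delta
\le\sqrt{e/2}\;\Delta\sqrt{nk}
\le2.1\,\Delta\sqrt{n(1+n\Delta)} .
$$

*Lower bound.* If $n\Delta\le1/4$, Theorem 2 gives $G\ge\frac12e^{-1/2}\sqrt n\,\Delta$, which suffices. Suppose now that $n\Delta>1/4$.

Let $\ell=\lfloor L/2\rfloor\ge L/3$ and $p=\delta/2$. Each turn begins with $\ell$ independent flag tokens. A flag equals one with probability $\eta$ under $\pi$ and with probability $p$ under $\pi'$. Its KL tends to $-\log(1-p)<\delta$ as $\eta\to0$, so Eq. (2) holds for small $\eta$.

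The remaining $L-\ell$ tokens of each turn form an independent copy of the instance in Eq. (12). Their total budget lies in $[\Delta/2,\Delta]$. There is thus an event $E$ for this block with

$$
\nu(E)-\nu'(E)\ge\tfrac12e^{-1/2}\sqrt\Delta .
$$

Set $R=1$ if exactly one flag in the episode equals one and the block in that flag's turn lies in $E$. Set $R=0$ otherwise. As $\eta\to0$,

- $\mathbb E_\pi R\to0$;
- $\mathbb E_\pi[R\rho_t]\to\ell p(1-p)^{\ell-1}\nu'(E)$;
- $\mathbb E_\pi[Rr_j]\to p\,\nu(E)$ at flag positions, and $\mathbb E_\pi[Rr_j]\to0$ elsewhere.

Equation (15) gives

$$
G\ge n\ell p\bigl[\nu(E)-\nu'(E)\bigr]\ge\frac{e^{-1/2}}{12}\,n\Delta^{3/2}\ge\frac{n\Delta^{3/2}}{20}.
$$

Since $1+n\Delta\le5n\Delta$ and $20\sqrt5<45$, Eq. (6) follows.

*Ratio of the penalties.* The triangle inequality gives $|P_T-P_M|\le G$. By Eq. (6), it remains to show that $P_M\ge K/17$ for $n\ge2$.

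For $K\le\frac14$, Theorem 1 gives $P_M\ge e^{-1/2}K/2$. For $\frac14<K\le\frac54$, shrink the budgets to total $\frac14$ to obtain $P_M\ge e^{-1/2}/8\ge K/17$.

For $K>\frac54$, make every token a flag, now with any $0<p<1-e^{-\delta}$, and reward only the all-zero episode. Letting $\eta\to0$ and then $p\uparrow1-e^{-\delta}$ gives

$$
\mathcal J(\pi')-\mathcal J(\pi)-\mathcal S_M\ \longrightarrow\ e^{-K}-1+n(1-e^{-\Delta})\ge\tfrac78K-1\ge K/17.\qquad∎
$$

### A.6 Estimated Advantages

Take uniform budgets and turns of exactly $L$ tokens. Let a frozen critic predict $\widehat V_j=\mathbb E_\pi[R\mid c_j]+e_j(c_j)$ with $|e_j|\le\epsilon$, and put $\widehat V_{N+1}=R$. Generalized advantage estimation [17] with decay $q$ gives

$$
\widehat A_j=\sum_{k=j}^Nq^{k-j}(\widehat V_{k+1}-\widehat V_k).
$$

Let $\widehat{\mathcal S}_T$ be the token surrogate with these estimates. Let $\widehat{\mathcal S}_M$ be the turn surrogate with the analogous estimates over turn boundaries and decay $\lambda$.

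**Proposition 2 (Critic error under matched decay).** *If $q^L=\lambda\in(0,1)$, then*

$$
\max\bigl\{|\widehat{\mathcal S}_T-\mathcal S_T|,\ |\widehat{\mathcal S}_M-\mathcal S_M|\bigr\}
\le e^Kn\epsilon\sqrt{\Delta\log(1/\lambda)} .
$$

The corresponding token penalty in [1] is $n\epsilon\sqrt{2L\Delta}\,(1-q^{N-1})$.

*Proof.* We begin with the error decomposition of [1]. Given $(c_j,y_j)$, the exact-value part of $\widehat A_j$ has mean $A_j^{\rm tok}$. Its error part is $-e_j+(1-q)\sum_{k=j+1}^Nq^{k-j-1}e_k$. Since $\mathbb E_\pi[(r_j-1)e_j]=0$,

$$
\widehat{\mathcal S}_T-\mathcal S_T=(1-q)\sum_{k=2}^N\mathbb E_\pi[e_kY_k],
\qquad Y_k=\sum_{j<k}q^{k-j-1}(r_j-1).
$$

Fix $k$. Put $u_j=q^{k-j-1}$ for $j<k$ and $u_j=0$ otherwise. Changing measure gives $\mathbb E_\pi|Y_k|=\mathbb E_\mu|F(z)|$, where $F(x)=\sum_ju_jx_j\prod_{i\ne j}(1-\frac23x_i)$. By Cauchy–Schwarz,

$$
\widehat F(U)^2\le|U|\bigl(\tfrac49\bigr)^{|U|-1}\sum_{j\in U}u_j^2\le\sum_{j\in U}u_j^2 .
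$$

Lemma 3 yields $\mathbb E_\pi|Y_k|\le e^K\sqrt{2\delta/(1-q^2)}$. Hence

$$
|\widehat{\mathcal S}_T-\mathcal S_T|\le e^KN\epsilon\sqrt{2\delta\,\frac{1-q}{1+q}} .
$$

Finally, $\frac{1-q}{1+q}\le\frac12\log\frac1q=\frac1{2L}\log\frac1\lambda$, which proves the token bound. Treating complete outputs as tokens, with budget $\Delta$ and decay $\lambda$, proves the turn bound. ∎

### A.7 Constraints in Total Variation Alone

With advantages bounded by $A_{\max}$ and a total-variation cap $\alpha$ at the relevant scale, Theorems 1 and 2 of [1] give the penalties $2A_{\max}n(n-1)\alpha^2$ and $2A_{\max}nL(L-1)\alpha^2$. Both are attained to leading order as $\alpha\to0$ with $n$ and $L$ fixed.

Let the tokens be independent with values $(1,-1,0)$. Give these values probabilities $(\alpha,\alpha,1-2\alpha)$ under $\pi$ and $(2\alpha,0,1-2\alpha)$ under $\pi'$. The ratios are well defined because $\pi'$ is absolutely continuous with respect to $\pi$. Let $X$ be the product of the first two nonzero tokens, with $X=0$ if there are fewer than two. Set $R=(1-X)/2$. All advantages then have absolute value at most $\frac12$.

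The locations of the nonzero tokens have the same law under both policies. Given these locations, $X$ has mean zero unless both of its factors are drawn from $\pi'$.

For $L=1$, this gives $\mathcal S_M=0$ and

$$
\mathcal J(\pi')-\mathcal J(\pi)=-\tfrac12\Pr\bigl(\mathrm{Bin}(n,2\alpha)\ge2\bigr)=-n(n-1)\alpha^2+O(\alpha^3).
$$

For general $L$, it gives $\mathcal S_T=0$ and

$$
\mathcal S_M=-\tfrac12\Pr(\text{the first two nonzero tokens exist and share a turn})=-nL(L-1)\alpha^2+O(\alpha^3).
$$

These match the two penalties with $A_{\max}=\frac12$.
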